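\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\let\Re\relax\DeclareMathOperator{\Re}{Re}
\let\Im\relax\DeclareMathOperator{\Im}{Im}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Fisher-Hartwig asymptotics of multi-matrix\\ unitary group integrals with external matrices}
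\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the large-$N$ asymptotics, including the constant, of integrals of Fisher-Hartwig type over several copies of $U(N)$. Each Haar matrix and its inverse may occur repeatedly, together with fixed external matrices. The integrand is non-negative and has finitely many root and jump singularities, with non-negative root exponents. The external matrices must satisfy a unitarity relation and an explicit regularity condition. The answer consists of Barnes $G$-functions and determinants of transfer matrices of fixed size.

It follows that the classical Fisher-Hartwig formula for such singularities holds for every cyclically reduced word in Haar matrices that is not a proper power, with arbitrary unitary matrices inserted between its letters. We also obtain a Fisher-Hartwig formula for $A+UBU^\dagger$ in the regular bulk of the spectrum, when the limiting spectra of $A$ and $B$ contain at least three points each. General self-adjoint polynomials are covered at those energies where the regularity condition holds.
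\end{abstract}

\section{Introduction and Main Results}\label{intro}

Averages of powers of characteristic polynomials over the unitary group $U(N)$ arise in the Ising model, for impenetrable bosons and in the theory of the Riemann zeta-function \cite{DIK,KS}. Their behaviour at large $N$ is described by the Fisher-Hartwig formula. For distinct points $z_1,\ldots,z_p$ on the unit circle and $\Re\alpha_s\geq0$ it reads \cite{Widom,Basor}
\begin{equation}\label{classical}
\int dU\prod_{s=1}^p\det[1-z_sU]^{\alpha_s}\det[1-\bar z_sU^\dagger]^{\bar\alpha_s}
\sim\prod_{s=1}^pN^{|\alpha_s|^2}g(\alpha_s)\prod_{s\neq t}(1-z_s\bar z_t)^{-\alpha_s\bar\alpha_t}.
\end{equation}
Here $g(\alpha):=|G(1+\alpha)|^2/G(1+2\Re\alpha)$, with $G$ the Barnes function. The real part of $\alpha_s$ gives the symbol a zero and the imaginary part gives it a jump. Analogous formulae are known for unitarily invariant Hermitian matrices \cite{Kr,Ch}. More recently they have been found for normal matrices \cite{BDHK}, non-Hermitian matrices with independent entries \cite{CL} and the circular $\beta$-ensemble \cite{CMNN}.

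Once external matrices are present, the integral is in general not a Toeplitz determinant. Fyodorov and Khoruzhenko \cite{FK} treated integer exponents. Akemann, Ayg\"un and W\"urfel \cite{AAW} used characters to evaluate such integrals with complex exponents over one and two unitary matrices, and they asked about integrals over more matrices. Their method needs each Haar matrix to occur only once in each determinant, and even then further integrations produce powers of the dimension of a representation that obstruct the summation over characters.

For general expressions in several Haar matrices, the regime without singularities is described by second order freeness \cite{MSS} and by the free strong Szeg\H{o} theorems of Jury, van Rensburg and Roman \cite{JRR}. These are the closest predecessors of our result. On the spectrum itself, local laws and sine kernel statistics are known for $A+UBU^\dagger$ \cite{BES,CheL}, and for polynomials in Wigner matrices under stability assumptions \cite{EKN,Poly}. Such results do not determine the moments of a determinant, since these depend on all scales and are dominated by rare events. We know of no earlier asymptotic formula with non-integer singularities for general words, or for $A+UBU^\dagger$ with general $A$ and $B$.

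In this work we prove such a formula. We integrate out the Haar matrices one column at a time, following a recursion used for a single matrix in \cite{Ner,BHNY}. Perturbation theory controls all steps but the last few. The law of the small matrix that is then left over is identified from two symmetries, one exact and one that emerges as $N\to\infty$.

All Haar measures are normalised. We write $\tr=N^{-1}\Tr$, and $\det[1-X]^\alpha:=\exp(\alpha\Tr\log(1-X))$ with the principal logarithm. Let $U_1,\ldots,U_m\in U(N)$ be independent Haar matrices and $U_{-l}:=U_l^\dagger$. Fix letters $\lambda_1,\ldots,\lambda_k\in\{\pm1,\ldots,\pm m\}$, repetitions being allowed, and put
\[
\bU:=\diag(U_{\lambda_1},\ldots,U_{\lambda_k}),\qquad
\cM^\pm:=\{h\in\C^{k\times k}:\ h_{ab}=0\text{ unless }\lambda_a=\pm\lambda_b\}.
\]
A matrix $h\in\cM^\pm$ acts on $\C^k\otimes\C^N$ as $h\otimes1$. Traces involving only such matrices are taken over $\C^k$. For a block matrix $X=(X_{ab})_{a,b=1}^k$, let $T^\pm(X)\in\cM^\pm$ have the entries $\Tr X_{ab}$ at the allowed positions.

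To accommodate $p$ singularities, we split $\{1,\ldots,k\}$ into $p$ groups of sizes $k_s$, with coordinate projections $P_s$. If $X$ commutes with all $P_s$, its diagonal blocks are denoted by $X_s$. The external matrix $S$, of size $kN$, commutes with all $P_s$. We assume that there is a Hermitian $\kappa\in\cM^-$, also commuting with all $P_s$, such that
\begin{equation}\label{unit}
W(S):=(1+i\kappa)^{-1}(S+i\kappa)\quad\text{is unitary}.
\end{equation}
For $\kappa=0$ this says that $S$ is unitary. Non-zero $\kappa$ is needed for Hermitian models.

With $q:=(1+\kappa^2)^{-1}\in\cM^+$ we define the transfer matrices $\cB^\pm$ on $\cM^\pm$, and a projection $\Pi$ on $\cM^+$, by
\begin{equation}\label{transfer}
\cB^+h:=\frac{T^+(ShS^\dagger)}N,\qquad \cB^-h:=\frac{T^-(ShS)}N,\qquad
\Pi h:=\sum_s\frac{\Tr(qP_sh)}{\Tr(qP_s)}P_s .
\end{equation}
Put $\cC^+:=\cB^+-\Pi$ and $\cC^-:=\cB^-$. These maps preserve the subspaces $P_s\cM^\pm P_t$, and a subscript $st$ denotes the restriction. We call $S$ \emph{$K$-regular} if \eqref{unit} holds and
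\begin{equation}\label{regular}
\|\kappa\|\leq K,\qquad\|T^-(S)\|\leq KN^{1/4},\qquad
\|(1-u\cC^\pm)^{-1}\|\leq K\quad\text{for }0\leq u\leq1 .
\end{equation}
The second condition is an approximate saddle point equation. In all our examples $T^-(S)=0$. In that case \eqref{unit} forces $\cB^+P_s=P_s$, and the last condition excludes further fixed vectors. Finally, let
\[
c^\pm_{st}:=\int_0^1du\,\Tr\big[\cC^\pm_{st}(1-u\cC^\pm_{st})^{-1}\big]=-\log\det[1-\cC^\pm_{st}].
\]

\begin{theorem}[Multi-Matrix Fisher-Hartwig Formula]\label{main}
Fix the letters, their splitting into $p$ groups, and $K>0$. As $N\to\infty$,
\begin{align}
Z_N&:=\int dU_1\cdots dU_m\prod_{s=1}^p\det[1-S_s\bU_s]^{\alpha_s}\det[1-\bU_s^\dagger S_s^\dagger]^{\bar\alpha_s}\nonumber\\
&\,=(1+o(1))\prod_{s=1}^p\big(N\Tr(qP_s)\big)^{|\alpha_s|^2}g(\alpha_s)\;
\exp\sum_{s,t=1}^p\Big(\alpha_s\bar\alpha_tc^+_{st}+\Re(\alpha_s\alpha_tc^-_{st})\Big),\label{FH}
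\end{align}
uniformly over all $K$-regular $S$ and all $\alpha_s\in\C$ with $\Re\alpha_s\geq0$ and $|\alpha_s|\leq K$.
\end{theorem}

We will see that for large $N$ the determinants are almost surely non-zero, so that the integral is well defined. For words, regularity is a combinatorial property, and the external matrices drop out of the result.

\begin{corollary}[Words with External Matrices]\label{words}
Let $(\lambda_1,\ldots,\lambda_\ell)$ be cyclically reduced, meaning $\lambda_{a+1}\neq-\lambda_a$ for all $a$ modulo $\ell$, and not a proper power, meaning that no non-trivial cyclic shift preserves it. Let $A_1,\ldots,A_\ell\in U(N)$ be arbitrary. For fixed distinct $z_s$ on the unit circle and fixed $\alpha_s$ with $\Re\alpha_s\geq0$, formula \eqref{classical} remains true when $U$ is replaced by
\[
A_1U_{\lambda_1}A_2U_{\lambda_2}\cdots A_\ell U_{\lambda_\ell}
\]
and all $U_l$ are integrated over. The convergence is uniform in $A_1,\ldots,A_\ell$.
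\end{corollary}

If some $U_l$ occurs only once, the word is Haar distributed and this is just \eqref{classical}. In general it is not Haar distributed, as the commutator with its unit determinant shows. Powers have to be excluded, because $\det[1-U^2]=\det[1-U]\det[1+U]$ has two singularities.

The second application concerns the free sum. The solvability of \eqref{subord} below describes the regular bulk of the free convolution of $\mu_A$ and $\mu_B$, cf.\ \cite{BES}.

\begin{corollary}[Sum of Two Hermitian Matrices]\label{sum}
Let $A,B$ be Hermitian $N\times N$ matrices whose spectral distributions converge weakly to probability measures $\mu_A,\mu_B$, each with at least three points in its support. Let $x_1,\ldots,x_p$ be distinct real numbers at each of which
\begin{equation}\label{subord}
\int\frac{d\mu_A(y)}{a-y}=\int\frac{d\mu_B(y)}{b-y}=\frac1{a+b-x}
\end{equation}
has a solution with $\Im a,\Im b>0$. For large $N$, the same equations with the spectral distributions of $A$ and $B$ have solutions $(a_s,b_s)$ converging to these. Put $f_s:=a_s+b_s-x_s$ and
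\[
A_s:=\frac{f_s}{a_s-A}-1,\quad B_s:=\frac{f_s}{b_s-B}-1,\quad
\phi_s:=\tr\log(a_s-A)+\tr\log(b_s-B)-\log f_s .
\]
Let $\mathcal N(x)$ be the number of eigenvalues of $H=A+UBU^\dagger$ above $x$. Then, uniformly for bounded $\alpha_s$ with $\Re\alpha_s\geq0$,
\begin{align}
&\int dU\prod_s|\det[x_s-H]|^{2\Re\alpha_s}e^{-2\pi\mathcal N(x_s)\Im\alpha_s}
\sim\prod_se^{2N\Re(\alpha_s\phi_s)}\Big(\frac{4N\Im a_s\Im b_s}{|f_s|^2}\Big)^{|\alpha_s|^2}g(\alpha_s)\nonumber\\
&\qquad\times\prod_{s\neq t}\big(1-\tr(A_sA_t^\dagger)\tr(B_sB_t^\dagger)\big)^{-\alpha_s\bar\alpha_t}
\prod_{s,t}\Big|\big(1-\tr(A_sA_t)\tr(B_sB_t)\big)^{-\alpha_s\alpha_t}\Big| .\label{sumFH}
\end{align}
\end{corollary}

No bound on the norms of $A$ and $B$ is required, nor any rate of convergence of their spectra. In Proposition~\ref{poly} we bring the characteristic polynomial of a general self-adjoint polynomial in Haar and external matrices into the form \eqref{unit}. There, \eqref{regular} remains a condition to be checked.

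By uniformity we may replace $\alpha_s$ by $\alpha_s/\sqrt{\log N}$ in \eqref{FH}. The joint Laplace transform of the variables $\Tr\log(1-S_s\bU_s)/\sqrt{\log N}$ then tends to $\exp\sum_s|\alpha_s|^2$ on an open set. Hence they converge in law to independent standard complex Gaussians. In Corollary~\ref{sum} this includes the analogue of Gustavsson's central limit theorem \cite{Gu} for $\mathcal N(x_s)$, with variance $(2\pi^2)^{-1}\log N$.

Section~\ref{schur} sets up the recursion and contains the estimates. Section~\ref{proofs} proves Theorem~\ref{main} and then its applications, and Section~\ref{concl} lists open questions. The one-matrix integrals that we use are collected in Appendix~\ref{app}.

\section{The Schur Complement Revisited}\label{schur}

Constants $C,c>0$, and those implied by $O(\cdot)$, depend only on the data fixed in Theorem~\ref{main}. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm and $e_{ab}$ for matrix units.

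\subsection{Removing one column}

Let $V_{\pm1},\ldots,V_{\pm m}$ be independent Haar matrices with joint law $\PP$. Put $U_l=V_lV_{-l}^\dagger$ and $\bV_\pm:=\diag(V_{\pm\lambda_a})$. Then $\bU=\bV_+\bV_-^\dagger$, so $S\bU$ is blockwise similar to
\[
F_N:=\bV_-^\dagger S\bV_+ .
\]
Elements of $\cM^+$ commute with $\bV_\pm$, whereas $h\bV_\pm=\bV_\mp h$ for $h\in\cM^-$.

Call a matrix $F$ on $\C^k\otimes\C^n$ \emph{admissible} if it commutes with all $P_s$ and $W(F)$ is unitary. Unitarity is equivalent to each of the relations
\begin{equation}\label{ward}
FF^\dagger=1+iF\kappa-i\kappa F^\dagger,\qquad F^\dagger qF=q-iF^\dagger q\kappa+i\kappa qF .
\end{equation}
Hence $F_N$ is admissible. Admissible matrices have bounded norm, and
\begin{equation}\label{oneminus}
1-W(F)=(1+i\kappa)^{-1}(1-F).
\end{equation}
As $W$ is affine and $\|W(0)\|<1$, the bound $\|W(F)\|\leq1$ implies $\|W(uF)\|<1$ for $0\leq u<1$. In particular, $F$ has no eigenvalue in $(1,\infty)$. We abbreviate
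\[
w(X):=\prod_s\big|\det[1-X_s]^{\alpha_s}\big|^2,
\]
where a factor with vanishing determinant is set equal to $1$. Then $Z_N=\E\,w(F_N)$. Since $\Re\alpha_s\geq0$, the function $w$ is bounded on matrices of bounded size and norm.

Let $J$ be the projection onto the last coordinate of $\C^n$. It has rank $k$ on $\C^k\otimes\C^n$. The \emph{corner} of $X$ is the $k\times k$ matrix $[X]:=JXJ$. For admissible $F$, define $F'$ on $\C^k\otimes\C^{n-1}$ by
\[
(1-F)(\psi\oplus\psi_0)=(1-F')\psi\oplus0,
\]
where $\psi_0\in\C^k$ is chosen to make the last component vanish. In terms of $W$ this reads $W(F)(\psi\oplus\psi_0)=W(F')\psi\oplus\psi_0$. Fixed vectors of $[W(F)]$ are fixed by the unitary $W(F)$ and split off as a direct summand. Therefore $\psi_0$ exists, and $F'$ is well defined and admissible. We extend $F'$ by zero to $\C^k\otimes\C^n$. Then $F'-F$ has rank at most $3k$.

Put $Y:=[F]$. If $1-Y$ is invertible, regard $D:=(1-Y)^{-1}$ as an operator supported on the range of $J$. Then
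\begin{equation}\label{step}
F'=F+\Theta,\qquad\Theta:=(1-F)D(1-F)-J .
\end{equation}
We also set $L:=1-(1-F)D$ and $\tilde L:=1-D(1-F)$, so that $JL=\tilde LJ=0$. If $R:=(1-F)^{-1}$ exists, then so do $D$ and the inverse $R'$ of $1-F'$ on $\C^k\otimes\C^{n-1}$. Block inversion gives
\begin{equation}\label{block}
R=\tilde LR'L+D,\qquad(1-J)R=R'L,\qquad w(F)=w(Y)w(F').
\end{equation}
The branches of the logarithms agree by continuity along $uF$, $0\leq u\leq1$.

Define $F_{n-1}:=F_n'$, and give an index $n$ to all quantities built from $F_n$. Let $(X)_n$ be the compression of $X$ to the first $n$ coordinates of $\C^N$. Thus $R_n=(R_N)_n$. Let $\cF_n$ be generated by the last $N-n$ columns of all the $V$'s, with conditional expectation $\E_n$.

Given $\cF_n$, we may multiply the $V$'s on the right by independent Haar elements of $U(n)$. This changes $F_n$ to $\bV_-'^\dagger F_n\bV'_+$. We say that $X$ has \emph{type} $(\sigma,\sigma')$, with signs $\sigma,\sigma'$, if it changes to $\bV_\sigma'^\dagger X\bV'_{\sigma'}$. Thus $F_n$ has type $(-,+)$, elements of $\cM^+$ have both types $(\pm,\pm)$, and elements of $\cM^-$ have both types $(\pm,\mp)$.

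The entries of the corner of such an $X$ are conditionally distributed as $x_{\sigma\lambda_a}^\dagger X_{ab}x_{\sigma'\lambda_b}$, with independent uniform unit vectors $x_{\pm l}\in\C^n$. The moment bounds for quadratic forms on the sphere and L\'evy's concentration inequality give
\begin{equation}\label{corner}
\begin{gathered}
\E_n[X]=\frac1nT^{\sigma\sigma'}(X),\qquad
\big(\E_n\|[X]-\E_n[X]\|^r\big)^{1/r}\leq C_r\frac{\|X\|_2}{n},\\
\PP\big(\|[X]-\E_n[X]\|>t\|X\|\,\big|\,\cF_n\big)\leq Ce^{-cnt^2}.
\end{gathered}
\end{equation}
Elements of $\cM^-$ have zero diagonal. Hence
\begin{equation}\label{traceless}
\E_n\Tr[X]=0\qquad\text{if }\sigma\neq\sigma'.
\end{equation}

\subsection{The flow of the transfer matrices}

Let $\gamma_n:=T^-(F_n)/n$. Define $\cB_n=\cB_n^+\oplus\cB_n^-$ by \eqref{transfer} with $(F_n,n)$ in place of $(S,N)$, and put $\cC_n:=\cB_n-\Pi$. These quantities are bounded and $\cF_n$-measurable. By \eqref{ward},
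\begin{equation}\label{soft}
\|\Pi\cC_n\|+\|\cC_n\Pi\|\leq C\|\gamma_n\| .
\end{equation}
We will use the real-linear functional
\[
\Psi(\cB):=\sum_{s,t}\Big(\alpha_s\bar\alpha_t\Tr\cB^+_{st}+\Re(\alpha_s\alpha_t\Tr\cB^-_{st})\Big).
\]

Call step $n$ \emph{good} if $n\geq n_*$ and $\|\gamma_n\|\leq1/4$. We choose the constant $n_*\geq2$ so large that $z_n:=\E_nw(Y_n)\geq c$ at good steps, which is possible by \eqref{corner}. Let $\tilde\PP$ be the probability measure with density $\prod_{n\text{ good}}w(Y_n)/z_n$ with respect to $\PP$.

\begin{lemma}[One Step]\label{one}
At a good step,
\begin{align}
\log z_n&=\tfrac1n\Psi(\cB_n)+O(\|\gamma_n\|^2+n^{-3/2}),\label{zn}\\
\gamma_{n-1}&=\gamma_n+\tfrac1n\big(\cC_n^-\gamma_n+\eta_n+O(\|\gamma_n\|^2+n^{-1})\big),\label{gn}\\
\cC_{n-1}&=\cC_n+\tfrac1n\big(\cC_n^2-\cC_n+\eta'_n+O(\|\gamma_n\|+n^{-1})\big).\label{cn}
\end{align}
Under $\tilde\PP$ and given $\cF_n$, the $\cF_{n-1}$-measurable variables $\eta_n,\eta_n'$ are centred and sub-Gaussian with variance parameter $C/n$.
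\end{lemma}

\begin{proof}
We drop the index $n$ and write $\alpha=\sum_s\alpha_sP_s$. We have
\[
w(Y)=1-2\Re\Tr\alpha Y-\Re\Tr\alpha Y^2+|\Tr\alpha Y|^2+\Re(\Tr\alpha Y)^2+O(\|Y\|^3).
\]
Invariance under the phases of the vectors $x_{\pm l}$ gives $\E_nY_{aa}=0$ and $\E_nY_{ab}Y_{ba}=\gamma_{ab}\gamma_{ba}$, as well as
\[
\E_nY_{aa}\bar Y_{bb}=\delta_{\lambda_a,\lambda_b}\frac{\Tr(F_{aa}F_{bb}^\dagger)}{n^2},\qquad
\E_nY_{aa}Y_{bb}=\delta_{\lambda_a,-\lambda_b}\frac{\Tr(F_{aa}F_{bb})}{n^2}.
\]
These are the diagonal entries of $\cB^\pm/n$ in the basis $e_{ab}$, which proves \eqref{zn}. Also $w(Y)=w(\gamma)+O(\|Y-\gamma\|)$. So the density $w(Y)/z$ is bounded, and it is $1+O(n^{-1/2})$ in every $L^r$, $r<\infty$.

The increments of $n\gamma_n$ and $n\cB_n$ are bounded, because $F'-F$ has bounded rank and norm. For $\|Y\|\leq1/2$, by \eqref{step}, they are smooth functions of finitely many corners of bounded matrices. Expand these functions about the means of the corners. By \eqref{corner}, the increments are sub-Gaussian with parameter $C/n$. Their mean under $\tilde\PP$ is, up to $O(1/n)$, their value at the means of the corners. It remains to compute this value.

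For $h\in\cM^-$ we have $\Tr(h\Theta)=\Tr\big(D(h-hY-Yh+[FhF])\big)$. At the means this is
\[
-\Tr(h\gamma)+\Tr(h\cB^-\gamma)+O(\|\gamma\|^2),
\]
since $\cB^-$ is symmetric for the form $\Tr(hh')$. This gives \eqref{gn}.

For $h,h'\in\cM^\pm$, write $X^\sharp=X^\dagger$ for the upper sign and $X^\sharp=X$ for the lower sign. The increment of $\Tr(h'FhF^\sharp)$ is
\[
\Tr(h'\Theta hF^\sharp)+\Tr(h'Fh\Theta^\sharp)+\Tr(h'\Theta h\Theta^\sharp).
\]
At the cost of $O(\|\gamma\|)$ we set $Y=0$, so that $\Theta=FJF-FJ-JF$. The first term becomes
\[
\Tr[FhF^\sharp h'F]-\Tr(h[F^\sharp h'F])-\Tr(h'[FhF^\sharp]).
\]
By \eqref{traceless} its value at the means is $-2\Tr(h'\cB h)$. The second term has the same value. The third becomes
\[
\Tr([FhF^\sharp][F^\sharp h'F])+\Tr(h[F^\sharp h'F])+\Tr(h'[FhF^\sharp]),
\]
with value $\Tr(h'\cB^2h)+2\Tr(h'\cB h)$. Thus $n\cB_n$ has drift $\cB^2-2\cB$. Together with \eqref{soft} this gives \eqref{cn}.
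\end{proof}

Without noise, \eqref{cn} is a discretised Riccati equation. Put
\begin{equation}\label{riccati}
\bar\cC_n:=\frac nN\,\cC_N\Big(1-\big(1-\tfrac nN\big)\cC_N\Big)^{-1}.
\end{equation}
By \eqref{regular}, $\|\bar\cC_n\|\leq Cn/N$ and $\bar\cC_{n-1}=\bar\cC_n+(\bar\cC_n^2-\bar\cC_n)/n+O(N^{-2})$. We define an error, a normalisation and a finite measure by
\[
\eps_n:=\|\gamma_n\|+\|\cC_n-\bar\cC_n\|,\qquad
\Lambda_n:=\exp\sum_{j=n+1}^N\frac{\Psi(\Pi+\bar\cC_j)}j,\qquad
\QQ_n:=\frac1{\Lambda_n}\prod_{j=n+1}^Nw(Y_j)\cdot\PP .
\]
Comparing the sum with an integral gives, for $n\geq1$,
\begin{equation}\label{Lambda}
\log\Lambda_n=\sum_s|\alpha_s|^2\log\frac Nn+\sum_{s,t}\Big(\alpha_s\bar\alpha_tc^+_{st}+\Re(\alpha_s\alpha_tc^-_{st})\Big)+O\Big(\frac1n+\frac nN\Big).
\end{equation}

\begin{proposition}[Control of the Flow]\label{flow}
Let $S$ be $K$-regular.
\begin{enumerate}
\item[(a)] There is a random $M\geq1$ with $\tilde\PP(M>t)\leq Ce^{-ct^2}$ such that $\eps_n\leq Mn^{-3/4}$ for $1\leq n\leq N$.
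\item[(b)] For $0\leq n\leq N$ and $\mathcal A\in\cF_n$ we have $\QQ_n(\mathcal A)\leq C\tilde\PP(\mathcal A)^{1/2}$. The total mass of $\QQ_n$ tends to $1$ as $n\to\infty$, uniformly in $N\geq n$, $S$ and the exponents.
\end{enumerate}
\end{proposition}

\begin{proof}
Set $\eta_j=\eta'_j=0$ at steps that are not good, and let
\[
M_0:=1+\max_{n\geq1}n^{3/4}\Big(\Big\|\sum_{j>n}\frac{\eta_j}j\Big\|+\Big\|\sum_{j>n}\frac{n\eta'_j}{j(j-1)}\Big\|\Big).
\]
Both sums are sub-Gaussian with parameter $C/n^2$. A union bound gives $\tilde\PP(M_0>t)\leq Ce^{-ct^2}$.

Write $\delta_n=\cC_n-\bar\cC_n$. Suppose that $n\geq n_*$ and that $\eps_j\leq\eps\leq1/4$ for all $j>n$. We sum \eqref{gn}, and the recursion for $\delta_j/j$ that follows from \eqref{cn}. This gives
\begin{align*}
\|\gamma_n\|&\leq CM_0n^{-3/4}+C\sum_{j>n}\Big(\frac1N+\frac\eps j\Big)\|\gamma_j\|,\\
\|\delta_n\|&\leq CM_0n^{-3/4}+C\sum_{j>n}\Big(\frac1N+\frac\eps j\Big)\|\delta_j\|+C\sum_{j>n}\frac{\|\gamma_j\|}j .
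\end{align*}
The numbers $a_n=\max_{j\geq n}j^{3/4}\|\gamma_j\|$ therefore satisfy $a_n\leq CM_0+CN^{-1}\sum_{j>n}a_j+C\eps a_n$. For a small constant $\eps$, Gronwall's inequality yields $a_n\leq CM_0$. The same argument then applies to $\delta_n$, and so $\eps_n\leq C_1M_0n^{-3/4}$.

By downward induction, this bound holds as long as its right-hand side is at most $\eps$ and $n\geq n_*$. For the remaining $n$ it holds with a larger constant, since $\eps_n\leq C$. This proves (a).

The density of $\QQ_n$ with respect to $\tilde\PP$ on $\cF_n$ is $\Lambda_n^{-1}\prod_{j>n}\hat z_j$, where $\hat z_j=z_j$ at good steps and $\hat z_j=w(Y_j)\leq C$ otherwise. By \eqref{zn} its logarithm is at most
\[
C\sum_{j>n}(j^{-3/2}+\eps_j^2)\leq C\sum_{j\geq1}\min(1,M^2j^{-3/2})\leq CM^{4/3}.
\]
So the density is bounded in $L^2(\tilde\PP)$. If $n$ is large and $M\leq n^{1/8}$, all steps $j>n$ are good, and the logarithm is $O(n^{-1/4})$ in absolute value. This proves (b).
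\end{proof}

\subsection{Traceless observables}

The next estimate will show that the large eigenvalues of $R_N$ have eigenvectors that do not distinguish between the $k_s$ components of a group. Let $h\in\cM^++\cM^-$ satisfy
\begin{equation}\label{balanced}
\|h\|\leq2,\qquad\Tr(P_sh)=0\quad\text{for all }s .
\end{equation}
Decompose $\hat h:=(1+i\kappa)h(1-i\kappa)=h^++h^-$ with $h^\pm\in\cM^\pm$. Then $\Tr(qP_sh^+)=0$. As long as the $D_j$ exist, define
\[
Q_N:=h^++F_Nh^-,\quad Q_{n-1}:=L_nQ_nL_n^\dagger,\quad
\tilde Q_n:=Q_nq(F_n+i\kappa),\quad t_n:=\sum_{j>n}\Tr(D_j[\tilde Q_j]).
\]
The matrix $Q_n$ has type $(-,-)$, and $\tilde Q_n$ has type $(-,+)$.

Admissibility gives $(1-F^\dagger)q(F+i\kappa)=-(1+i\kappa)^{-1}(1-F)$. Since $J(1-F)\tilde L=0$, the range of $q(F+i\kappa)\tilde L$ is fixed by $L^\dagger$. Using $L^\dagger J=0$, we get $q(F+i\kappa)\tilde L=L^\dagger q(F'+i\kappa)$. Hence
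\begin{equation}\label{Qtilde}
\tilde Q_{n-1}=L_n\tilde Q_n\tilde L_n .
\end{equation}

\begin{proposition}[Sublinear Growth]\label{stable}
Let $S$ be $K$-regular. For every $\delta>0$ there is $n_0$, independent of $N$, $S$ and $h$, with the following property. For $n_0\leq n\leq N$, with $\tilde\PP$-probability at least $1-\delta$,
\[
\|Y_j\|\leq\tfrac12\quad\text{for all }j>n,\qquad\|Q_n\|_2+|t_n|\leq C\delta^{-1/2}N^{5/6}.
\]
\end{proposition}

\begin{proof}
We stop at the first step $j$ at which $\eps_j>j^{-2/3}$ or $\|Y_j\|>1/2$. By Proposition~\ref{flow}(a) and \eqref{corner}, the probability of stopping at some $j>n_0$ is at most $\delta/2$ when $n_0$ is large.

Consider a step $n>n_0$ with $\eps_n\leq n^{-2/3}$, and put
\[
u=T^+(Q),\qquad v=T^-(\tilde Q),\qquad\varrho^2=\Tr(qQqQ^\dagger).
\]
Note that $\varrho$ is comparable to $\|Q\|_2$. Below, $\Delta$ is the increment in this step, and $\tilde\E$ is the conditional expectation under $\tilde\PP$ restricted to $\{\|Y\|\leq1/2\}$. The restriction changes the expectations of polynomials in corners by exponentially small amounts relative to their $L^2$ norms.

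By \eqref{corner}, we have the following sizes in every $L^r$, $r<\infty$:
\begin{itemize}
\item $Y=O(n^{-1/2})$, and corners of bounded matrices fluctuate by $O(n^{-1/2})$;
\item corners linear in $Q$ or $Q^\dagger$ are $O(\varrho n^{-1/2})$ and fluctuate by $O(\varrho/n)$;
\item corners quadratic in $Q,Q^\dagger$ are $O(\varrho^2/n)$.
\end{itemize}
Passing from $\PP$ to $\tilde\PP$ changes a mean by at most $Cn^{-1/2}$ times the fluctuation.

\emph{The partial traces.} For $f\in\cM^+$ and $f'\in\cM^-$, the recursions for $Q$ and $\tilde Q$ give
\begin{align*}
\Tr(f\Delta u)&=-\Tr\big(D[Qf(1-F)]\big)-\Tr\big(D^\dagger[(1-F^\dagger)fQ]\big)\\
&\quad+\Tr\big(D[Q]D^\dagger[(1-F^\dagger)f(1-F)]\big),\\
\Tr(f'\Delta v)&=-\Tr\big(D[\tilde Qf'(1-F)]\big)-\Tr\big(D[(1-F)f'\tilde Q]\big)\\
&\quad+\Tr\big(D[\tilde Q]D[(1-F)f'(1-F)]\big).
\end{align*}
These expressions, and $\Delta t=\Tr(D[\tilde Q])$, fluctuate by $O(\varrho/n)$. In their expectations, replacing the corners by their means costs $O(\varrho n^{-3/2})$. Then setting $\gamma=0$ costs $O(\varrho n^{-7/6})$. With \eqref{traceless} we obtain, up to errors $O(\varrho n^{-7/6})$,
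\[
\tilde\E\Delta u=-\tfrac1n(1-\cB^+)u,\qquad\tilde\E\Delta v=-\tfrac1n(1-\cB^-)v,\qquad\tilde\E\Delta t=0 .
\]
Put $x=((1-\Pi)u,v)$ and $y=(\Pi u,t)$, with Euclidean norms. Using \eqref{soft} and $|u|+|v|\leq C\varrho\sqrt n$, we find
\begin{equation}\label{xy}
\tilde\E\Delta|x|^2\leq\frac{C\|\cC_n\|-2}n|x|^2+Cn^{-7/6}(\varrho^2+|x|^2),\qquad
\tilde\E\Delta|y|^2\leq Cn^{-7/6}(\varrho^2+|y|^2).
\end{equation}

\emph{The norm.} By \eqref{ward}, $[F^\dagger qF]=q+O(\|Y\|)$. Therefore
\[
\Omega:=L^\dagger qL-q=qFD+D^\dagger F^\dagger q+\Omega_0,
\]
where $\Omega_0=J\Omega_0J=O(\|Y\|)$. We have
\[
\Delta\varrho^2=\Tr(\Omega QqQ^\dagger)+\Tr(\Omega Q^\dagger qQ)+\Tr(\Omega Q\Omega Q^\dagger).
\]
Replacing $\Omega$ by $qFJ+JF^\dagger q$ changes the expectation by $O(\varrho^2n^{-3/2})$. The first two terms then have expectation $O(\varrho^2n^{-3/2})$, by \eqref{traceless}. The third term becomes
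\[
2\Re\Tr\big([QqF][Q^\dagger qF]+[Q][F^\dagger qQ^\dagger qF]\big).
\]
Here $[Q]$ and $[QqF]=[\tilde Q]-i[Q]q\kappa$ are $O((|u|+|v|+\varrho)/n)$. Hence
\begin{equation}\label{rho}
\tilde\E\Delta\varrho^2\leq Cn^{-3/2}(\varrho^2+|x|^2+|y|^2).
\end{equation}

Let $\mathcal V_n=\varrho_n^2+|y_n|^2+n^{-1/3}|x_n|^2$, set to zero after stopping. Since $\|\cC_n\|\leq Cn/N+n^{-2/3}$, the bounds \eqref{xy} and \eqref{rho} give
\[
\tilde\E\,\mathcal V_{n-1}\leq\big(1+Cn^{-7/6}+C/N\big)\mathcal V_n .
\]
The product of these factors is bounded. At the start, $\varrho_N^2=O(N)$, $|x_N|=O(N)$ and $|y_N|=O(N^{1/4})$, so that $\mathcal V_N=O(N^{5/3})$. Markov's inequality completes the proof.
\end{proof}

\section{Proof of Main Results}\label{proofs}

\subsection{Proof of Theorem~\ref{main}}

Proposition~\ref{flow} accounts for all but the last $n$ columns. We now determine the limiting law of $F_n$ for fixed $n$. Let $\chi:=\diag(\operatorname{sgn}\lambda_a)$. It anticommutes with $\cM^-$.

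\begin{lemma}[Absence of Zero Modes]\label{zero}
There is $N_0(K)$ such that, for $N\geq N_0(K)$ and $K$-regular $S$, the matrix $1-F_N$ is almost surely invertible. Moreover, for fixed $n\geq1$, the variables $\|R_n\|$ are tight under $\QQ_n$ and under $\QQ_0$ as $N\to\infty$.
\end{lemma}

\begin{proof}
For the first claim take all $\alpha_s=0$, so that $\tilde\PP=\PP$. If the claim fails, then by analyticity one block $1-F_{N,s}$ is singular for all $V$. Let $\psi$ be a uniformly chosen unit vector in its kernel, with components $\psi_a\in\C^N$. By \eqref{oneminus} and unitarity, $\varphi=(1-i\kappa)^{-1}\psi$ satisfies $\varphi^\dagger(1-F_N)=0$. Write $\varphi^{(n)}$ for its restriction to the first $n$ coordinates. Then $\varphi^\dagger L_N=\varphi^\dagger$, and $\varphi^{(N-1)}$ is a left null vector of $1-F_{N-1}$. On the event of Proposition~\ref{stable}, iteration gives
\[
\psi^\dagger h\psi=\varphi^\dagger Q_N\varphi=\varphi^{(n)\dagger}Q_n\varphi^{(n)} .
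\]
The substitution
\begin{equation}\label{gauge}
V_{\pm l}\to V_{\pm l}V'_l,\qquad V'_l\in U(N),
\end{equation}
conjugates $F_N$ by $\diag(V'_{|\lambda_a|})$. Hence $\E|\varphi^{(n)}|^2\leq n/N$.

Fix a value $l$ of $|\lambda_a|$ that occurs in group $s$, and let $I$ be the set of indices in this group with $|\lambda_a|=l$. Apply the above to $h=e_{ab}-\delta_{ab}P_s/k_s$ for $a,b\in I$, with a small fixed $\delta$ and $n=n_0$. With positive probability, $\psi_a^\dagger\psi_b=\delta_{ab}/k_s+O(N^{-1/6})$ for all $a,b\in I$. For large $N$, the vectors $\psi_a$, $a\in I$, are then linearly independent.

On the other hand, the rank of $1-F_{N,s}$ is locally constant almost everywhere, and there $\varphi^\dagger\dot F_N\psi=0$ for every variation of the $V$'s. Take $V_{\pm l}\to V_{\pm l}e^{\pm t\tau}$ with $\tau$ anti-Hermitian. As $\tau$ is arbitrary, we get
\[
\sum_{a,b\in I}\big((1+i\kappa)^{-1}\chi\big)_{ab}\,\psi_b\psi_a^\dagger=0 .
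\]
The coefficient matrix is invertible, which contradicts the linear independence.

For tightness, fix $t>0$ and let $\mathcal A=\{\eps_{n'}\leq tn'^{-3/4}\}$ with $n'\geq n$. By Proposition~\ref{flow}, $\QQ_n(\mathcal A^c)\leq Ce^{-ct^2}$. With $\theta=n'/N$ we have
\[
1-u\bar\cC_{n'}=\big(1-(1-\theta+u\theta)\cC_N\big)\big(1-(1-\theta)\cC_N\big)^{-1}.
\]
So there is $K'=K'(t)$ such that $F_{n'}$ is $K'$-regular on $\mathcal A$ for all sufficiently large $n'$. Fix such an $n'\geq N_0(K')$. The $K'$-regular pairs $(F,\kappa)$ of this size form a compact set. By the first claim and compactness,
\[
\PP(\|R_{n'}\|>r\mid\cF_{n'})\to0\qquad\text{as }r\to\infty,
\]
uniformly on $\mathcal A$ and in $N$. Finally, $\|R_n\|\leq\|R_{n'}\|$ and $\QQ_n\leq C^{n'}\QQ_{n'}$, and the density of $\QQ_{n'}$ is $\cF_{n'}$-measurable. This proves tightness under $\QQ_n$. It follows under $\QQ_0$ because $\QQ_0\leq C^n\QQ_n$.
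\end{proof}

It suffices to prove \eqref{FH} along a subsequence of an arbitrary sequence of data with $N\to\infty$. We may thus assume that $\kappa$ and the $\alpha_s$ converge. Put
\begin{equation}\label{cayley}
\begin{aligned}
\Xi_n&:=1+2(R_n-1)(1+i\kappa),\\
O_n&:=(\Xi_n+1)^{-1}(\Xi_n-1)=(1+iF_n\kappa)^{-1}F_n(1+i\kappa).
\end{aligned}
\end{equation}
By \eqref{oneminus}, $\Xi_n=2(1-W(F_n))^{-1}-1-2i\kappa$, which is anti-Hermitian. So $O_n$ lies in the group $\mathbb U_n:=\prod_sU(k_sn)$. Since $\Xi_n=(\Xi_N)_n$, the matrices $1-O_n$ are successive Schur complements of each other.

Let $\beta:=i\kappa(1+i\kappa)^{-1}$, a strict contraction. We have
\[
1-O_n=(1+iF_n\kappa)^{-1}(1-F_n),\qquad1-O_n\beta=(1+iF_n\kappa)^{-1}.
\]
It follows that
\begin{equation}\label{ratio}
w(F_n)=w(O_n)/w(O_n\beta).
\end{equation}
The branches again agree by continuity along $uF_n$, for which $O_n$ is a strict contraction when $u<1$.

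Passing to a further subsequence, let the law of $O_n$ under $\QQ_n$ converge for every $n$. Write its limit as $w(O\beta)\,\nu_n(dO)$. By Lemma~\ref{zero}, $\nu_n$ gives no mass to $\{\det[1-O]=0\}$. By \eqref{block} and \eqref{ratio}, the law of $O_n$ under $\QQ_0$ converges to
\begin{equation}\label{mu}
\mu_n=c_n\,w(O)\,\nu_n,\qquad c_n=\lim\Lambda_n/\Lambda_0>0 .
\end{equation}

\begin{lemma}[Emergent Symmetry]\label{conj}
The measure $\nu_n$ is invariant under conjugation by $\mathbb U_n$.
\end{lemma}

\begin{proof}
By \eqref{mu} it suffices to treat $\mu_n$. Convergence and tightness in this proof refer to the finite measures $\QQ_0$.

Let $h$ satisfy \eqref{balanced}. We have $R_NQ_N=R_N\hat h-h^-=(R_N-1)\hat h+h^+$. Together with \eqref{block} and \eqref{Qtilde}, this gives
\begin{align*}
(R_N\hat hR_N^\dagger)_n&=R_nQ_nR_n^\dagger+h^-R_n^\dagger,\\
\tfrac12\Tr(\Xi_Nh)-\Tr(qQ_N)&=\Tr(\tilde Q_NR_N)=t_n+\Tr(\tilde Q_nR_n).
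\end{align*}
For the second line we used $q(F_N+i\kappa)R_N=(1-i\kappa)^{-1}R_N-q$ and $\Tr((1-i\kappa)^{-1}h^+)=0$. Note that $\Tr(qQ_N)=O(N^{1/4})$. Now apply Propositions~\ref{stable} and \ref{flow}(b) and Lemma~\ref{zero}, with $n$ large but fixed, and then let $\delta\to0$. Since the compressions are nested, we obtain for every fixed $n$
\begin{equation}\label{small}
N^{-1}\Tr(\Xi_Nh)\to0,\qquad N^{-1}(\Xi_Nh\Xi_N^\dagger)_n\to0\qquad\text{in measure}.
\end{equation}

The measure $\QQ_0=\Lambda_0^{-1}w(F_N)\PP$ is invariant under \eqref{gauge}. Let $\xi_1,\ldots,\xi_m$ be independent $N\times n$ standard complex Gaussian matrices, independent of everything else. Put $\xi=\diag(\xi_{|\lambda_a|})$ and $\Gamma=\Xi_N/(iN)$. Each $\xi_l/\sqrt N$ is a uniform isometry times an $n\times n$ matrix that tends to the identity. Hence $\xi^\dagger\Gamma\xi$ is tight and has the same limiting law as $\Xi_n/i$. By \eqref{small}, also $\xi^\dagger\Gamma h\Gamma\xi\to0$.

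By the Paley--Zygmund inequality, a Gaussian quadratic form exceeds half of its $L^2$ norm in modulus with probability bounded below. Applying this conditionally on $\Gamma$, we find for all $f\in\cM^++\cM^-$ that
\begin{equation}\label{eth}
\|\Gamma\|_2\text{ and }\Tr(\Gamma f)\text{ are tight},\qquad
\|\Gamma h\Gamma\|_2,\ \Tr(\Gamma h\Gamma f),\ \Tr(\Gamma h)\to0 .
\end{equation}

Let $B$ be a Hermitian matrix on $\C^k\otimes\C^n$ that commutes with all $P_s$. Given $\Gamma$, the $j$-th cumulant of $\Tr(B\xi^\dagger\Gamma\xi)$ is
\[
(j-1)!\sum\Tr(\Gamma e_{b_1a_2}\Gamma e_{b_2a_3}\cdots\Gamma e_{b_ja_1})\,\Tr(B_{b_ja_j}\cdots B_{b_1a_1}),
\]
where the sum runs over indices with $|\lambda_{b_i}|=|\lambda_{a_{i+1}}|$, cyclically. By \eqref{eth}, each $e_{ba}$ may be replaced by $\delta_{ab}P_s/k_s$, with $s$ the group of $a$. The cumulant therefore equals
\[
(j-1)!\sum_sk_s^{-j}\Tr(\Gamma_s^j)\Tr(B_s^j)+o(1).
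\]
The main term does not change when $B$ is conjugated by $\mathbb U_n$. Where the tight quantities in \eqref{eth} are bounded, the conditional laws have a uniformly bounded exponential moment, so their limits are determined by the cumulants. Thus the limiting characteristic function of $\Xi_n/i$ is invariant under conjugation.
\end{proof}

\begin{lemma}[The Limiting Law]\label{haar}
For $n\geq2$, the measure $\nu_n$ is a multiple of the Haar measure of $\mathbb U_n$.
\end{lemma}

\begin{proof}
Under $\QQ_n$, the law of $F_n$ is invariant under $F_n\to\bV_-^\dagger F_n\bV_+$ for all $V_{\pm l}\in U(n)$. By \eqref{cayley} this acts as
\[
O\to\bV_-^\dagger O\hat\bV_+,\qquad\hat\bV_+:=(1+i\kappa)^{-1}\bV_+(1+i\kappa)\in\mathbb U_n .
\]
It conjugates $1+iF_n\kappa$, and so preserves $w(O\beta)$. Hence it preserves $\nu_n$.

Consider the elements of $\mathbb U_n$ that preserve $\nu_n$ under right multiplication. By Lemma~\ref{conj} they form a closed normal subgroup, and this subgroup contains $\hat\bV_+\bV_-^\dagger$. Take $V_{\pm l}=e^{\pm t\tau}$ for all $l$, with $\tau$ anti-Hermitian and not scalar. Differentiating at $t=0$ shows that its Lie algebra contains $2(1+i\kappa)^{-1}\chi\otimes\tau$. This matrix is not scalar in any block. An ideal containing it contains all the simple summands $\mathfrak{su}(k_sn)$. So $\nu_n$ is invariant under $\prod_sSU(k_sn)$.

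Consequently $\nu_n$ is the Haar measure weighted by a finite measure $\pi_n$ on the $p$-torus, in the variables
\[
\det[-O_s]=\det[1-O_s]\big/\,\overline{\det[1-O_s]} .
\]
For $n'>n$, taking Schur complements maps $\mu_{n'}$ to $\mu_n$. Under Haar measure, Lemma~\ref{onematrix}(a) shows that $w(O_{n'})$ and the $\det[-O_{n',s}]$ differ from their values at level $n$ by factors that are independent of $O_n$. So the Fourier coefficients satisfy $c_n|\hat\pi_n(l)|=c_{n'}|\hat\pi_{n'}(l)||\vartheta(l)|$ for $l\in\mathbb Z^p$, where
\[
\vartheta(l)=\prod_s\prod_{j=k_sn+1}^{k_sn'}\frac{\Gamma(j)\Gamma(j+2\Re\alpha_s)}{\Gamma(j+\alpha_s+l_s)\Gamma(j+\bar\alpha_s-l_s)} .
\]
If $\pi_{n'}$ has no density, this follows by smoothing it. Indeed, all functions involved are bounded and are continuous off $\{\det[1-O]=0\}$, which is a null set in each coset of $\prod_sSU(k_sn')$.

Since $|\hat\pi_{n'}(l)|\leq\hat\pi_{n'}(0)$, we get $|\hat\pi_n(l)|\leq\hat\pi_n(0)|\vartheta(l)|/\vartheta(0)$. The factors of $\vartheta(l)/\vartheta(0)$ have modulus $1-l_s^2/j+O_l(j^{-2})$. Letting $n'\to\infty$ gives $\hat\pi_n(l)=0$ for $l\neq0$.
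\end{proof}

We can now finish the proof of the theorem. Let $m_n$ be the limiting total mass of $\QQ_n$. By \eqref{block}, \eqref{ratio} and Lemma~\ref{haar},
\[
\lim_{N\to\infty}\frac{Z_N}{\Lambda_n}=\int w(O)\,d\nu_n
=m_n\,\frac{\int_{\mathbb U_n}dO\,w(O)}{\int_{\mathbb U_n}dO\,w(O\beta)} .
\]
As $n\to\infty$ we have $m_n\to1$, by Proposition~\ref{flow}(b). Since $1-\beta\beta^\dagger=q$, Lemma~\ref{onematrix} shows that the quotient of the two integrals is
\[
(1+o(1))\prod_s\big(n\Tr(qP_s)\big)^{|\alpha_s|^2}g(\alpha_s).
\]
Insert \eqref{Lambda}. The powers of $n$ cancel, and letting $n\to\infty$ proves \eqref{FH}.\qed

\subsection{Proof of Corollary~\ref{words}}

Each group carries the letters $\lambda_1,\ldots,\lambda_\ell$. Choose $\zeta_s$ with $\zeta_s^\ell=z_s$. Let $S_s$ have the blocks $\zeta_sA_a$ at the positions $(a-1,a)$ modulo $\ell$, and zeros elsewhere. Then
\[
\det[1-uS_s\bU_s]=\det[1-u^\ell z_sA_1U_{\lambda_1}\cdots A_\ell U_{\lambda_\ell}],\qquad0\leq u\leq1,
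\]
which also identifies the branches. The matrix $S$ is unitary, so we take $\kappa=0$, and $\Tr(qP_s)=\ell$. Because the word is cyclically reduced, $T^-(S)=0$.

The map $\cB^-_{st}$ sends $e_{ab}$ to a bounded multiple of $e_{a-1,b+1}$ if $\lambda_{a-1}=-\lambda_{b+1}$, and to zero otherwise. It is nilpotent. If it were not, there would be $a,b$ with $\lambda_{a-j}=-\lambda_{b+j}$ for all $j$. For a suitable $j$ these two indices are equal or adjacent, and both cases are impossible.

The map $\cB^+_{st}$ sends $e_{ab}$ to $\zeta_s\bar\zeta_t\tr(A_aA_b^\dagger)\,e_{a-1,b-1}$ if $\lambda_{a-1}=\lambda_{b-1}$, and to zero otherwise. On the span of the $e_{ab}$ with $a\neq b$ it is nilpotent, since the word is not a proper power. On the diagonal matrices it is $\zeta_s\bar\zeta_t$ times a cyclic shift. Therefore
\[
\det[1-u\cC^+_{st}]=1-u^\ell z_s\bar z_t\quad(s\neq t),\qquad
\det[1-u\cC^+_{ss}]=1+u+\cdots+u^{\ell-1}.
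\]
By Cramer's rule, $S$ is $K$-regular with $K$ independent of $N$ and of the $A_a$. We have $c^-_{st}=0$, $c^+_{ss}=-\log\ell$, and $c^+_{st}=-\log(1-z_s\bar z_t)$ for $s\neq t$. The factors $\ell$ cancel in \eqref{FH}, leaving \eqref{classical}.\qed

\subsection{Proof of Corollary~\ref{sum}}

For any solution of the equations \eqref{subord}, their imaginary parts give
\[
\tr A_s=\tr B_s=0,\qquad\tr(A_sA_s^\dagger)=\frac{\Im b_s}{\Im a_s},\qquad\tr(B_sB_s^\dagger)=\frac{\Im a_s}{\Im b_s}.
\]
The same holds in the limit, with integrals in place of traces. By the Cauchy--Schwarz inequality, the products of traces in \eqref{sumFH} have modulus at most $1$.

In the limit these inequalities are strict. Indeed, $A_s$ is the M\"obius function $y\mapsto(y+b_s-x_s)/(a_s-y)$ of $A$. Two M\"obius functions that are proportional at three points have the same pole and the same zero. Since $a_s\neq\bar a_t$, this excludes equality for $\tr(A_sA_t)$. Equality for $\tr(A_sA_t^\dagger)\tr(B_sB_t^\dagger)$ forces $b_s=b_t$ and $b_s-x_s=b_t-x_t$, hence $s=t$.

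After taking reciprocals in \eqref{subord}, the Jacobian of these equations is the limiting value of $\tr(A_s^2)\tr(B_s^2)-1$, which is non-zero. The solutions for finite $N$ thus exist, by the implicit function theorem and the locally uniform convergence of the Cauchy transforms.

We use a factorisation that is familiar in free probability, cf.\ \cite{Le}:
\begin{equation}\label{factor}
f_s(x_s-H)=(a_s-A)\,(1-A_sUB_sU^\dagger)\,U(b_s-B)U^\dagger .
\end{equation}
Take $\bU_s=\diag(U^\dagger,U)$ and $r_s=(\Im a_s/\Im b_s)^{1/2}$, and put
\[
S_s=\begin{pmatrix}0&r_sA_s\\ r_s^{-1}B_s&0\end{pmatrix},\qquad
\kappa_s=\begin{pmatrix}0&v_s\\ \bar v_s&0\end{pmatrix},\qquad
v_s=\frac{\Re f_s+i\Im(b_s-a_s)}{2\sqrt{\Im a_s\Im b_s}} .
\]
The eigenvalues of the normal matrices $r_sA_s$ and $r_s^{-1}B_s$ lie on circles with centres $-iv_s$ and $-i\bar v_s$. Both circles have squared radius $|f_s|^2/(4\Im a_s\Im b_s)=1+|v_s|^2$. Hence \eqref{unit} holds, $T^-(S)=0$, and $\Tr(qP_s)=8\Im a_s\Im b_s/|f_s|^2$.

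By \eqref{factor},
\[
\log|\det[x_s-H]|+i\pi\mathcal N(x_s)=N\phi_s+\Tr\log(1-S_s\bU_s).
\]
To check the branch, deform $A$ and $B$ linearly to the scalars $a_s-f_s$ and $b_s-f_s$, keeping $a_s,b_s$ fixed. Along this path $\Im(x_s-H)>0$ and $\|W(S_s)\|<1$. At its end $S_s=0$, and both $\Tr\log(x_s-H)$ and $N\phi_s$ equal $N\log f_s$.

Each $\cB^\pm_{st}$ is an off-diagonal $2\times2$ matrix. We find $\det[1-u\cC^+_{ss}]=1+u$, and
\begin{align*}
\det[1-u\cC^+_{st}]&=1-u^2\tr(A_sA_t^\dagger)\tr(B_sB_t^\dagger)\qquad(s\neq t),\\
\det[1-u\cC^-_{st}]&=1-u^2\tr(A_sA_t)\tr(B_sB_t).
\end{align*}
So $S$ is $K$-regular for large $N$, with $K$ fixed, and \eqref{FH} becomes \eqref{sumFH}.\qed

\subsection{General self-adjoint polynomials}

Let $H=H_0+X+X^\dagger$, where $H_0$ is a fixed Hermitian matrix and $X$ is a finite sum of words in Haar and fixed matrices. Each word contains at least one Haar matrix. Let $x\in\mathbb R$ not be an eigenvalue of $H_0$.

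We use the standard linearisation, see e.g.\ \cite{An}. List all occurrences of Haar matrices in $X$ along the diagonal of $\bU_0$. Then $X=X_1(\bU_0^\dagger-X_2)^{-1}X_3$ with fixed $X_i$, where $X_2$ is strictly block triangular. Put
\begin{gather*}
\bU=\diag(\bU_0^\dagger,\bU_0),\qquad\sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}\in\cM^-,\\
H_1=-\begin{pmatrix}0&X_2\\X_2^\dagger&0\end{pmatrix}-\begin{pmatrix}X_3\\X_1^\dagger\end{pmatrix}(x-H_0)^{-1}\begin{pmatrix}X_3^\dagger&X_1\end{pmatrix}.
\end{gather*}
For $\omega\in\cM^+$ with $\Im\omega>0$, the Cayley transform
\[
\mathsf c(Y):=1-2i(\Im\omega)^{1/2}(Y+\omega)^{-1}(\Im\omega)^{1/2}
\]
is unitary for Hermitian $Y$. Write $\mathsf c(\mp\sigma)=\mathsf r\pm\mathsf t$, with $\mathsf r\in\cM^+$ and $\mathsf t\in\cM^-$. By the resolvent identity, $\mathsf t$ is invertible.

\begin{proposition}[Reduction of Polynomials]\label{poly}
The matrices $S=\mathsf t^{-1}(\mathsf c(H_1)-\mathsf r)$ and $\kappa=-i\mathsf t^{-1}\mathsf r$ satisfy \eqref{unit}. On the set where $x-H$ is invertible,
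\[
\Tr\log(x+i0-H)-\Tr\log(1-S\bU)
\]
does not depend on the Haar matrices.
\end{proposition}

\begin{proof}
Unitarity of $\mathsf r\pm\mathsf t$ gives $\mathsf r\mathsf t^\dagger+\mathsf t\mathsf r^\dagger=0$, so $\kappa$ is Hermitian. The matrix $W(S)=(\mathsf r+\mathsf t)^{-1}\mathsf c(H_1)$ is unitary.

The matrices $x-H$ and $H_1+\bU\sigma$ are the two Schur complements of one Hermitian matrix. Its diagonal blocks are $x-H_0$ and
\[
\begin{pmatrix}0&\bU_0^\dagger-X_2\\ \bU_0-X_2^\dagger&0\end{pmatrix}.
\]
The latter block has constant determinant and signature zero. So we may replace $x-H$ by $H_1+\bU\sigma$ in the claim. Next,
\[
\mathsf t(1-S\bU)\bU^\dagger=\mathsf c(-\bU\sigma)-\mathsf c(H_1).
\]
Here $\det\bU=1$, and $\omega-\bU\sigma=\bV_+(\omega-\sigma)\bV_+^\dagger$ has constant determinant. By the resolvent identity, $\det[1-S\bU]$ is therefore a constant multiple of $\det[H_1+\bU\sigma]$. For the branches, replace $H_1$ by $H_1+i\eta$. Both logarithms are then continuous on the connected group $U(N)^m$, and we let $\eta\downarrow0$.
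\end{proof}

The equation $T^-(S)=0$ reads $T^+(\mathsf c(H_1))=N\mathsf r$. It is a matrix version of \eqref{subord}, with unknown $\omega$. Theorem~\ref{main} applies to $H$ at energies $x_1,\ldots,x_p$ whenever solutions can be chosen for which the direct sum of the resulting matrices satisfies \eqref{regular}. We do not claim that this is the case for every polynomial.

\section{Conclusions and Open Questions}\label{concl}

Under the conditions \eqref{unit} and \eqref{regular}, a multi-matrix integral of Fisher-Hartwig type factorises at large $N$. Each singularity contributes the same power of $N$ and the same Barnes functions as for one Haar matrix. The external matrices, and the pattern in which the Haar matrices occur, enter only through $\kappa$ and two transfer matrices of fixed size. This gives an asymptotic answer, for a large class of integrals, to the question in \cite{AAW} about several unitary matrices.

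Several questions remain. We used the positivity and boundedness of the integrand, so negative root exponents and independent exponents for the two determinants are not covered. We have not included a smooth factor in the symbol, nor merging singularities. Both would be useful for convergence to Gaussian multiplicative chaos. The compactness argument in Section~\ref{proofs} gives no rate of convergence.

At spectral edges, or in the presence of additional symmetries, condition \eqref{regular} is not expected to hold, and other special functions should appear. Finally, the column recursion also exists for the orthogonal and symplectic groups. There, further contractions enter Lemma~\ref{one}, and the limiting law in Lemma~\ref{haar} should depend on the symmetry class.

\appendix
\section{Two One-Matrix Integrals}\label{app}

\begin{lemma}\label{onematrix}
Let $O\in U(d)$ be Haar distributed and $\Re\alpha\geq0$.
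\begin{enumerate}
\item[(a)] Remove coordinates one at a time by taking Schur complements of $1-O$. Let $\zeta_j$ be the last diagonal entry of the resulting unitary matrix of size $j$. This matrix is Haar distributed, and it and $\zeta_{j+1},\ldots,\zeta_d$ are independent. For $l\in\mathbb Z$,
\[
\E\,(1-\zeta_j)^{\alpha+l}(1-\bar\zeta_j)^{\bar\alpha-l}=\frac{\Gamma(j)\Gamma(j+2\Re\alpha)}{\Gamma(j+\alpha+l)\Gamma(j+\bar\alpha-l)} .
\]
In particular, $\int dO\,|\det[1-O]^\alpha|^2\sim d^{|\alpha|^2}g(\alpha)$ as $d\to\infty$.
\item[(b)] If $\|\beta\|\leq c<1$ and $d^{-1}\Tr(\beta\beta^\dagger)\to y$ as $d\to\infty$, then
\[
\int dO\,|\det[1-O\beta]^\alpha|^2\to(1-y)^{-|\alpha|^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is known, see \cite{Ner,BHNY} for the decomposition and the moments, and \cite{KS} for the asymptotics.

For (b) we use the character expansion, as in \cite{AAW}. We have $\det[1-X]^\alpha=\sum_ra_r\chi_r(X)$, where $r$ runs over partitions and the coefficients do not depend on $d$. Cauchy's identity gives $\sum_r|a_r|^2y^{|r|}=(1-y)^{-|\alpha|^2}$. By Schur orthogonality, the integral equals
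\[
\sum_r|a_r|^2\,\frac{\chi_r(\beta\beta^\dagger)}{\chi_r(1)},
\]
summed over partitions with at most $d$ parts. The quotient lies between $0$ and $c^{2|r|}$. Expanding $\chi_r$ in power sums shows that it tends to $y^{|r|}$. Dominated convergence gives the claim.
\end{proof}

\end{document}
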